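# A short proof of the error bound for hybrid hierarchical matrices in adaptive mixed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical matrix replaces most blocks of a dense matrix by low-rank factors, which can often be kept in low precision. Khan and Carson gave a rule for choosing these precisions in hybrid hierarchical ($\mathcal H_h$) matrices and bounded the resulting global error. Their proof sums over three families of blocks and needs a list-size estimate for each. We replace this with one observation: if a block at level $l$ has weight $2^{-dl}$, then splitting it multiplies its weight by $2^d$. The resulting proof is self-contained, uses no interaction lists, and gives a smaller constant, with all higher-order terms explicit. The same argument bounds the backward error of the matrix-vector product.

**Key words.** hierarchical matrices, mixed precision, rounding error analysis

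**AMS subject classifications.** 65G50, 65F55

## 1. Introduction

Dense matrices arising from integral equations and kernel methods are often too large to store. Hierarchical matrices [6] reduce the cost by partitioning the matrix recursively and compressing suitable blocks to a relative accuracy $\epsilon$. Since compression already introduces an error, it is natural to save more memory by rounding the low-rank factors. One then needs to know how these roundings affect the matrix as a whole.

Several works address this question. Amestoy et al. [1] bound the effect of rounding low-rank factors and apply the result to block low-rank matrices. Carson, Chen, and Liu [4] analyze HODLR matrices with one precision per level. Khan and Carson [9] allow one precision per block. They treat $\mathcal H_h$-matrices on a $2^d$-tree of depth $L$, in which standard admissibility gives way to weak admissibility at a level $\ell$. Under their precision rule, their main theorem [9, Theorem 4.3] states that the stored matrix $\widehat H$ satisfies

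$$
\|H-\widehat H\|\lesssim\Big(2\sqrt{\ell C'+C''+(L-\ell)C'''}+1\Big)\epsilon\|H\|, \tag{1.1}
$$

where $C'$ and $C''$ depend on the dimension $d$ and the admissibility parameter $\eta$, and $C'''$ depends on $d$ alone. The later paper [3] studies integer quantization in the entrywise maximum norm, where block errors combine by a maximum and no count of blocks is needed. We know of no proof of (1.1) other than the original.

That proof divides the low-rank blocks into far-field blocks, neighbor blocks at level $\ell$, and weakly admissible blocks. It carries the three sums through the analysis and finishes with three list-size bounds, two of them quoted from [7]. In this work we count the blocks that are *split* during the construction, which are easier to describe than the blocks that are stored. The contributions are the following.

1. One identity (Lemma 3.1) replaces the three sums and both interaction-list bounds. The only geometric input left is the number of neighbors of a box.
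2. We obtain (1.1) without the summand $C''$, as a consequence of an inequality in which nothing is neglected (Theorem 4.3).
3. The same argument yields the backward error bound of [9] for the matrix-vector product (Theorem 4.5).
4. We show by examples that our count is sharp. The examples also show that (1.1) itself can fail without two conventions that we make explicit: $C''$ must bound the number of neighbors, and the factors must be in SVD form.

The other ingredients are known, and we include their proofs. Lemma 4.2 is the estimate that [9] quotes from [1, Lemma 2.2], proved by the usual expansion. Summing squared block errors is standard; Bradley [2] does so with weights proportional to block area. Lemma 3.1 is a weighted form of the classical relation between the leaves and internal nodes of a tree [10, Section 2.3.4.5]. The idea of controlling blocks through their inadmissible parents appears in the sparsity estimates of Grasedyck and Hackbusch [5].

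Section 2 fixes the tree and the constants. Section 3 describes the hybrid partition and proves the identity. Section 4 contains the error analysis, and Section 5 concludes. The appendices contain the proof for the matrix-vector product and the examples. The proof of the main theorem uses neither.

We write $\|\cdot\|$ for the Frobenius norm. Absolute values of matrices, and inequalities between them, are entrywise. We assume no overflow or underflow, so a rounding in precision $u$ has relative error at most $u$ [8]. As in [9], the symbol $\lesssim$ means that terms of second and higher order in $\epsilon$ and the unit roundoffs are omitted.

## 2. Hierarchical matrices

### 2.1. Tree construction

The rows and columns of $H\in\mathbb R^{N\times N}$ are indexed by $N$ particles in a cube in $\mathbb R^d$. Repeated bisection of all sides gives $2^{dl}$ congruent boxes at each level $l=0,\dots,L$, where $L\ge1$. Each particle is assigned to one box at level $L$ and to the ancestors of that box. Empty boxes are retained.

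A *block* $b$ at level $l$ is an ordered pair of boxes at that level, and $H_b$ is the corresponding submatrix. The block is *diagonal* if its two boxes coincide. To *split* a block is to replace it by the $4^d$ pairs formed from the children of its two boxes.

### 2.2. Admissibility and neighbors

Two boxes $X,Y$ at the same level satisfy the standard admissibility condition, with parameter $\eta>0$, if $\operatorname{diam}(X)\le\eta\operatorname{dist}(X,Y)$. Distinct boxes that fail it are *neighbors*. Let $C''$ be any upper bound on the number of neighbors of a box, and put

$$
C'=(2^d-1)(C''+1),\qquad C'''=2^d-1. \tag{2.1}
$$

One may always take

$$
C''=\big(1+2\lceil\sqrt d/\eta\rceil\big)^d-1. \tag{2.2}
$$

Indeed, boxes of side $h$ have diameter $\sqrt d\,h$, and if their grid positions differ by $k$ in some coordinate, their distance is at least $(|k|-1)h$. For neighbors this forces $|k|\le\lceil\sqrt d/\eta\rceil$ in every coordinate.

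The constants in [9] are (2.1) and (2.2) without the ceiling. The two choices agree when $\sqrt d/\eta$ is an integer, as in the experiments of [9]. Our results also hold with the value of $C''$ from [9] whenever that value bounds the number of neighbors. When it does not, (1.1) fails with that value for deep trees (Appendix B.1).

## 3. Hybrid hierarchical matrices

### 3.1. The hybrid partition

Fix a switching level $0\le\ell\le L$. Start with the single block at level $0$, and apply the following rule as long as possible:

> Split every diagonal block at a level $l<L$, and every pair of neighbors at a level $l<\ell$.

The remaining blocks form a partition $\mathcal P$ of the matrix. Its diagonal blocks are the $2^{dL}$ diagonal blocks at level $L$.

This is the partition of [9, Algorithm 3.1]. The parents of an inadmissible pair are inadmissible, so the rule reaches every inadmissible pair up to level $\ell$. Off the diagonal, it therefore leaves the admissible pairs with inadmissible parents up to level $\ell$, the neighbors at level $\ell$, and the pairs of distinct siblings at finer levels. We will not need this classification.

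### 3.2. The weight of the partition

Give each block $b$ at level $l$ the weight $w_b=2^{-dl}$. Let $W$ be the total weight of the off-diagonal blocks of $\mathcal P$.

**Lemma 3.1.** *With $K:=\ell C'+(L-\ell)C'''$, we have*

$$
W=(2^d-1)\sum_{b\ \mathrm{split}}w_b\ \le\ (2^d-1)(L+\ell C'')=K. \tag{3.1}
$$

*Proof.* Splitting $b$ produces $4^d$ blocks of weight $2^{-d}w_b$, so it raises the total weight by $(2^d-1)w_b$. The total starts at $1$. It ends at $1+W$, because the diagonal blocks of any one level weigh $1$ together. This proves the first equality.

The pairs of neighbors at any one level weigh at most $C''$ together. Diagonal blocks are split at $L$ levels and neighbors at $\ell$ levels, which gives the inequality. The last equality is (2.1). ∎

## 4. Adaptive mixed precision $\mathcal H_h$-matrices

### 4.1. $\mathcal H_h(p,\epsilon)$-matrices

**Definition 4.1.** A matrix $\widetilde H$ is an *$\mathcal H_h(p,\epsilon)$-approximation* of $H$ if each block $b\in\mathcal P$ is either *dense*, with $\widetilde H_b=H_b$, or *low-rank*, with

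$$
\operatorname{rank}\widetilde H_b\le p,\qquad \|H_b-\widetilde H_b\|\le\epsilon\|H_b\|.
$$

All diagonal blocks are dense.

A low-rank block is held in *SVD form*: $\widetilde H_b=U_bV_b^T$ with $V_b=Y_b\Sigma_b$, where $U_b$ and $Y_b$ have at most $p$ orthonormal columns and $\Sigma_b$ is diagonal. The truncated SVD used in [9] produces this form. Every matrix of rank at most $p$ can be written in it, so it places no restriction on $\widetilde H$.

The mixed precision representation $\widehat H$ has blocks $\widehat U_b\widehat V_b^T$, where $\widehat U_b$ and $\widehat V_b$ are $U_b$ and $V_b$ rounded to a precision $u_b$. Dense blocks are unchanged.

### 4.2. Error analysis

We first recall the effect of perturbing the factors of one block.

**Lemma 4.2** (cf. [1]). *Let $UV^T$ be in SVD form, and let $|E|\le\delta|U|$ and $|F|\le\delta|V|$. Then*

$$
\|(U+E)(V+F)^T-UV^T\|\le(2+\sqrt p\,\delta)\,\delta\,\|UV^T\|.
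$$

*Proof.* We have $\|UV^T\|=\|V\|=\|U\Sigma\|$, and $|E\Sigma|\le\delta|U\Sigma|$ since $\Sigma$ is diagonal. The three terms of the difference satisfy

$$
\|UF^T\|=\|F\|\le\delta\|V\|,\qquad
\|EV^T\|=\|E\Sigma\|\le\delta\|V\|,\qquad
\|EF^T\|\le\|E\|\|F\|\le\sqrt p\,\delta^2\|V\|.\qquad ∎
$$

The main theorem follows from the two lemmas.

**Theorem 4.3** (Global error). *Let $\widetilde H$ be an $\mathcal H_h(p,\epsilon)$-approximation of $H$, and let $\xi_b=\|\widetilde H_b\|/\|\widetilde H\|$. Suppose that each nonzero low-rank block $b$, at level $l$, is stored in a precision*

$$
u_b\le\frac{\epsilon}{2^{dl/2}\,\xi_b}. \tag{4.1}
$$

*Then, with $c=2+\sqrt p\,\max_b u_b$,*

$$
\|H-\widehat H\|\le\big(c(1+\epsilon)\sqrt W+1\big)\epsilon\|H\|
\lesssim\Big(2\sqrt{\ell C'+(L-\ell)C'''}+1\Big)\epsilon\|H\|. \tag{4.2}
$$

*In particular, (1.1) holds.*

*Proof.* Squared Frobenius norms add over the blocks of $\mathcal P$. Hence $\|H-\widetilde H\|\le\epsilon\|H\|$, and so $\|\widetilde H\|\le(1+\epsilon)\|H\|$. Condition (4.1) says that $u_b^2\|\widetilde H_b\|^2\le w_b\,\epsilon^2\|\widetilde H\|^2$. By Lemma 4.2,

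$$
\|\widetilde H-\widehat H\|^2\le c^2\sum_{b\ \text{low-rank}}u_b^2\|\widetilde H_b\|^2\le c^2\,W\epsilon^2\|\widetilde H\|^2 .
$$

The triangle inequality gives the first bound in (4.2), and Lemma 3.1 gives the second. ∎

The second bound omits $\sqrt p\,u_b$ next to $2$ and $\epsilon$ next to $1$. These are the same terms that are omitted in the derivation of (1.1) in [9].

**Special cases.**

- For $\ell=L$ (standard admissibility), the first-order constant is $2\sqrt{LC'}+1$. This holds whether the neighbor blocks at level $L$ are compressed or kept dense.
- For $\ell=0$ (HODLR matrices), $W=LC'''$ exactly, and the constant is $2\sqrt{LC'''}+1$.
- For $\eta=\sqrt d$, a pair of boxes is inadmissible exactly when the boxes touch or coincide. There are $(3\cdot2^l-2)^d$ such pairs at level $l$, so (3.1) gives
$$
W=(2^d-1)\Big(L-\ell+\sum_{l=0}^{\ell-1}(3-2^{1-l})^d\Big).
$$
For $d=3$, $L=4$, and $\ell=3$, this yields $2\sqrt W+1\approx27.8$. The constant in (1.1) is about $50.0$.

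*Remark 4.4.* Computed singular vectors are orthonormal only to working precision. Suppose that the singular values of $U$ and $Y$ lie in $[1-\tau,1+\tau]$, with $\tau<1$. Then the three bounds in the proof of Lemma 4.2 hold with $(1+\tau)^2\|\Sigma\|$ in place of $\|V\|$, while $\|UV^T\|\ge(1-\tau)^2\|\Sigma\|$. Thus $c$ is multiplied by $(1+\tau)^2/(1-\tau)^2$, which leaves (4.2) unchanged to first order.

If $U$ has orthonormal columns but $V$ is arbitrary, we can use $\|EV^T\|\le\sqrt p\,\delta\|V\|$ instead. The theorem then holds with $1+\sqrt p$ in place of $2$. Only the condition on $U$ is spelled out in [9, Section 4.2], but Appendix B.2 shows that it does not suffice for a bound independent of $p$.

### 4.3. Matrix-vector product

Let $x$ be given in a working precision $u$. To compute $y=\widehat Hx$, start from $y=0$. For each nonempty block $b$, with row set $I$ and column set $J$, add $\widehat U_b(\widehat V_b^Tx_J)$ or $H_bx_J$ to $y_I$. All operations are done in precision $u$, and stored entries are converted to that precision when necessary.

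These roundings amount to a further entrywise perturbation of the factors, so Lemma 4.2 covers them too.

**Theorem 4.5** (Backward error). *Assume the hypotheses of Theorem 4.3 and $(N+1)u<1$. Put*

$$
\gamma=\frac{(N+1)u}{1-(N+1)u},\qquad \delta_b=(1+\gamma)u_b+\gamma,\qquad c'=2+\sqrt p\,\max_b\delta_b .
$$

*The computed product satisfies $\widehat y=(H+\Delta H)x$, where*

$$
\|\Delta H\|\le\epsilon\|H\|+c'\big((1+\gamma)\sqrt W\epsilon+\gamma\big)\|\widetilde H\|. \tag{4.3}
$$

*If $N\ge2$ and $u\le\epsilon/N$, then $\|\Delta H\|\lesssim(2\sqrt K+4)\epsilon\|H\|\le2(2\sqrt K+1)\epsilon\|H\|$.*

*Proof.* See Appendix A. ∎

This recovers the matrix-vector bound of [9], whose hypothesis $u\lesssim\epsilon$ is made precise there as $u\lesssim\epsilon/N$.

## 5. Conclusion

The precision rule of Khan and Carson allows each block a squared error proportional to its weight $2^{-dl}$. The global error is therefore governed by the total off-diagonal weight, which equals $2^d-1$ times the weight of the split blocks. This proves their bound, with a smaller constant, without classifying the low-rank blocks. The identity uses only the fact that diagonal blocks are split down to level $L$. The first inequality in (4.2) therefore holds for any other splitting rule on the same tree with that property.

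## Appendix A. Proof of Theorem 4.5

Each stored entry occurs in exactly one scalar product term. Within a block with column set $J$, all inner products have length at most $|J|$. Each term is therefore rounded at most $|J|+1$ times there, counting the conversion to precision $u$. A term contributing directly to $y_i$ is then rounded at most once for each other nonempty block that meets row $i$. There are at most $N-|J|$ such blocks.

A product of at most $N+1$ factors $1+\theta$ with $|\theta|\le u$ differs from $1$ by at most $\gamma$ [8, Lemma 3.1]. Attach these factors to the stored entries. Then $\widehat y=H'x$ exactly, where $H'$ is obtained by changing each stored entry of $\widehat H$ by a relative amount at most $\gamma$.

The factors of a low-rank block $H'_b$ thus differ entrywise from $U_b$ and $V_b$ by a relative amount at most $(1+u_b)(1+\gamma)-1=\delta_b$. Lemma 4.2 and (4.1) give

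$$
\|H'_b-\widetilde H_b\|\le c'(1+\gamma)\sqrt{w_b}\,\epsilon\|\widetilde H\|+c'\gamma\|\widetilde H_b\|.
$$

A dense block satisfies this bound with the second term alone. Taking the Euclidean norm over all blocks and adding $\|\widetilde H-H\|\le\epsilon\|H\|$ proves (4.3) for $\Delta H=H'-H$.

If $N\ge2$ and $u\le\epsilon/N$, then $2\gamma\lesssim3\epsilon$. The last assertion follows from $W\le K$ and $K\ge1$. ∎

## Appendix B. Sharpness and the role of the hypotheses

Both examples use the following construction. Take $\ell<L$, and place $m=4^k$ particles in each box at level $L$, where $k\ge1$. Use binary arithmetic with unit roundoff $v=2^{-t}$, rounding to nearest with ties to even.

Fix $U_0,V_0\in\mathbb R^{m\times p}$ with $U_0^TU_0=I$ and $V_0\neq0$. For an off-diagonal block $b\in\mathcal P$ at level $l$, let $U_b$ be $U_0$ padded with zero rows, and let $V_b$ be a stack of $2^{d(L-l)}$ copies of $V_0$. Let $H=\widetilde H$ have the off-diagonal blocks $U_bV_b^T$ and zero diagonal blocks.

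Then $\xi_b^2=w_b/W$, so (4.1) holds with equality for $u_b=v$ and $\epsilon=v/\sqrt W$. The nonzero part of $H$ consists of disjoint copies of $U_0V_0^T$, and hence

$$
\|H-\widehat H\|=\rho\sqrt W\,\epsilon\|H\|,\qquad
\rho=\frac{\|U_0V_0^T-\widehat U_0\widehat V_0^T\|}{v\|V_0\|}. \tag{B.1}
$$

We let $v\to0$ with the tree and $m$ fixed, so higher-order terms play no role.

### B.1. The weight and the number of neighbors

Take $p=1$ and $V_0=(1+v)e_1$. Let $U_0$ be a unit vector whose first $m-1$ entries equal $2^{-k}(1+v)$; such a vector exists for small $v$. The resulting factors are in SVD form. Since $1+v$ rounds to $1$, rounding changes $m-1$ entries of $U_0V_0^T$ from $2^{-k}(1+v)^2$ to $2^{-k}$. Therefore

$$
\rho\ge\frac{2+v}{1+v}\sqrt{1-\frac1m},
$$

which can be made arbitrarily close to $2$. Thus the first-order constant $2\sqrt W+1$ is optimal to within the additive $1$.

Now let $n$ be the number of neighbors of a box in the infinite grid, and take $\ell=L-1$. The fraction of boxes at level $l$ that lose a neighbor to the boundary tends to zero as $l\to\infty$. By (3.1), $W/L\to(2^d-1)(n+1)$ as $L\to\infty$.

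If a value $C''<n$ is used in (2.1), the constant in (1.1) is $2\sqrt{(2^d-1)(C''+1)L}+O(1)$. For large $m$ and $L$, this is smaller than $\rho\sqrt W$. So (1.1), with the constants (2.1), holds at all depths only if $C''\ge n$, which is the case covered by Theorem 4.3. For example, the ceiling in (2.2) cannot be omitted when $\eta>\sqrt d$, because touching boxes are always neighbors and so $n\ge3^d-1$.

### B.2. The form of the factors

Take $p=m-1$. Let $G\in\mathbb R^{m\times p}$ be the normalized Sylvester–Hadamard matrix with its constant column removed. Its entries are $\pm2^{-k}$, and its columns are orthonormal and each have sum zero. Let $Z\in\mathbb R^{m\times p}$ have all entries equal to $2^{-k-2}$. Since $G^TZ=0$, the matrix

$$
U_0=(G+vZ)(I+v^2Z^TZ)^{-1/2}=G+vZ+O(v^2)
$$

has orthonormal columns. Its entries differ from those of $G$ by a relative amount $v/4+O(v^2)$, so $\widehat U_0=G$ for small $v$.

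Let $V_0$ consist of a row of ones above the identity matrix of order $p$. It is stored exactly, and $\|V_0\|=\sqrt{2p}$. The first column of $ZV_0^T$ has norm $p/4$. Hence

$$
\liminf_{v\to0}\rho\ge\frac{p/4}{\sqrt{2p}}=\sqrt{\frac p{32}}.
$$

By (B.1), no bound of the form (1.1) with constants independent of $p$ can hold if only the left factor is required to have orthonormal columns.
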